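\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ini}{\mathrm{in}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\large\bf Uniformly accurate moment closure models for the radiative transfer equation: convergence in operator norm with a time dependent hyperbolic closure}
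\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.2in}
\centerline{\bf Abstract}
\vspace{.1in}

Hyperbolic machine learning (ML) closures suggest that a few moments can follow the radiative transfer equation (RTE) in all regimes. We prove this for an explicit linear closure, for the RTE with isotropic scattering and no external source, on the whole space or a torus of dimension $d\le3$. The closure changes only the last equation of the $P_N$ system. It is the Ma--Bertschinger truncation, which has a damping rate $(N+1)/t$, with a new scattering correction. It is symmetrizable hyperbolic and no wave is faster than light. For constant cross sections, isotropic initial data and $N\ge6$, the $L^2$ error of the moments, in the norm of the symmetrizer, is at most $N^{-3}\ln N$ times the $L^2$ norm of the data, at all times and all Knudsen numbers. With seven moments in slab geometry this is less than $0.83\%$. For constant cross sections the error also tends to zero in $L^2$ for unsmoothed plane, line and point sources. For periodic piecewise Lipschitz media of bounded contrast, and data with two angular derivatives and no spatial regularity, we prove a slower rate that is uniform in time and in Knudsen numbers up to one. In contrast, every symmetrizable hyperbolic model whose coefficients are smooth at equilibrium and at $t=0$ has a worst-case density error of at least $100\%$ of the initial fluctuation, however many moments it uses.

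\section{Introduction}\label{sec:intro}

This paper gives a hyperbolic moment closure for radiative transfer together with an error bound that involves no spatial derivative of the data. In a homogeneous medium with isotropic data, a tolerance then fixes the number of moments once and for all, whatever the initial profile, the final time and the optical thickness. We also show that the usual smooth hyperbolic closures, learned or classical, cannot have such a bound.

The radiative transfer equation (RTE) governs particles that stream through a medium and are scattered and absorbed by it. Its unknown depends on position, direction and time. Moment methods remove the direction variable by keeping finitely many angular averages, and a closure supplies the first average that is not kept. Standard choices are the $P_N$ model, the filtered $P_N$ model \cite{MH} and the entropy-based $M_N$ model \cite{Lev}. They work well when scattering is strong. They are much less reliable in thin media and for concentrated data, and the line source problem is the customary test of this \cite{GH}. The error estimates for the $P_N$ and filtered $P_N$ models in \cite{FHK,CH,GDH} all require spatial derivatives of the data or of the solution.

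Machine learning (ML) has been used to improve on these models. Huang, Cheng, Christlieb and Roberts \cite{I} found an exact relation between gradients of moments for free streaming from isotropic data. They eliminated the time variable from it and used the result as the template for a learned closure. With Yong, they then imposed global hyperbolicity through a block diagonal symmetrizer \cite{II}, and observed good accuracy with seven moments from thin to thick media. Later work concerns physical characteristic speeds \cite{III}, two space dimensions \cite{IV}, and both together \cite{KL}. The theorems in these papers are about the structure of the closed system, and the evidence for accuracy is numerical. The question behind them remains: can one hyperbolic system with a few moments be accurate for all data and in all regimes?

Our answer depends on whether the time variable is eliminated. If it is, and the closure is smooth, the answer is negative (Theorem \ref{thm:nogo}). If it is kept, the answer is positive. In slab geometry our closure is
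\begin{equation}\label{eq:closure-slab}
\partial_x m_{N+1}=\partial_x m_{N-1}+(2N+1)\Big(\frac1t+\frac{\sigma_s}{N(N+1)}\Big)m_N ,
\end{equation}
where $m_k$ is the $k$-th Legendre moment and $\sigma_s$ is the scattering coefficient. Its gradient part lies in the hyperbolic class of \cite{II}. It has a rotation invariant form in three dimensions, with a diagonal symmetrizer and speeds in $[-1,1]$ (Theorem \ref{thm:structure}). The main result, Theorem \ref{thm:const}, bounds its error in operator norm by $N^{-3}\ln N$ for $N\ge6$, constant coefficients and isotropic data. The same theorem treats Dirac initial data. Theorem \ref{thm:var} gives a weaker bound for variable, possibly discontinuous, coefficients and for anisotropic data that are regular in angle.

Without the term in $\sigma_s$, relation \eqref{eq:closure-slab} is known. In Fourier variables it is the truncation that Ma and Bertschinger \cite{MB} obtained from the recurrence for spherical Bessel functions, and it is widely used in cosmology. It is also equivalent to the free streaming identity (2.23) of \cite{I}. Closures with a different explicit time dependence appear in \cite{FS}. To our knowledge, the scattering correction and the uniform error bounds are new. The correction cancels the residual of the once-scattered radiation, and this cancellation gives both the third order rate and the result for Dirac data. The proofs rest on the fact that the damping $(N+1)/t$ has no preferred time scale, so that it absorbs the residual equally well at all spatial frequencies.

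Section \ref{sec:closure} defines the model and states the theorems. Section \ref{sec:bench} applies them to standard benchmark problems, and Section \ref{sec:conclusion} discusses their limits. The two error estimates are proved in the appendices.

\section{Moment closure for the radiative transfer equation}\label{sec:closure}

We first write down the closure and check its hyperbolicity. We then state the error bounds, and finally show that they are out of reach for closures with regular coefficients.

\subsection{Hyperbolic closure model}

Let $X=\R^d$ or $X=\T^d=\R^d/\mathbb{Z}^d$ with $d\in\{1,2,3\}$. Functions on $X$ are viewed as functions on $\R^3$ that do not depend on the last $3-d$ coordinates. Write $\avg{\cdot}$ for the average over $\Omega\in\mathbb{S}^2$, $\nabla=\nabla_x$, and $\|g\|^2=(g,g)=\int_X\avg{|g|^2}\,dx$. The RTE is
\begin{equation}\label{eq:rte}
\cL f:=\partial_tf+\Omega\cdot\nabla f+\cC f=0,\qquad
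\cC f=\sigma_t(f-\avg f)+\sigma_a\avg f,\qquad f|_{t=0}=f^{\ini}.
\end{equation}
Here $\sigma_t=\sigma_s+\sigma_a$, and the scattering and absorption coefficients $\sigma_s(x),\sigma_a(x)\ge0$ are bounded and measurable.

In slab geometry $f$ depends on $\Omega$ only through $v=\Omega_1$. The moments $m_k=\avg{fP_k(v)}$, with $P_k$ the Legendre polynomials, satisfy $\partial_tm_0+\partial_xm_1=-\sigma_am_0$ and
\begin{equation}\label{eq:hier}
\partial_tm_k+\frac{k}{2k+1}\partial_xm_{k-1}+\frac{k+1}{2k+1}\partial_xm_{k+1}=-\sigma_tm_k,\qquad k\ge1 .
\end{equation}
Under \eqref{eq:closure-slab}, the equation with $k=N$ becomes
\begin{equation}\label{eq:last}
\partial_tm_N+\partial_xm_{N-1}=-\Big(\sigma_t+\frac{N+1}{t}+\nu\Big)m_N,\qquad \nu=\frac{\sigma_s}{N}.
\end{equation}

In general geometry, let $\pi_k$ be the projection onto the spherical harmonics of degree $k$. Put $g_k=\pi_kg$ and $\Pi_N=\pi_0+\dots+\pi_N$. The closure model for $u=\Pi_Nu$ is
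\begin{equation}\label{eq:model}
\begin{gathered}
\cL_Nu:=\Pi_N\cL u+\frac{N+1}{N}\,\pi_N(\Omega\cdot\nabla u_{N-1})+\Big(\frac{N+1}{t}+\nu\Big)u_N=0,\\
u|_{t=0}=\Pi_{N-1}f^{\ini}.
\end{gathered}
\end{equation}
The first term alone is the $P_N$ model, and the other two change only the equation of degree $N$. For $u_k=(2k+1)m_kP_k(v)$ this equation is \eqref{eq:last}. We take $\nu=\sigma_s/N$ unless another choice is stated. A solution is a function in $C([0,\infty);L^2)$ that satisfies the equation in the sense of distributions for $t>0$.

Define
\[
A_0=\Pi_{N-1}+\frac{N}{2N+1}\pi_N,\qquad \|w\|_N^2=(A_0w,w).
\]
In slab geometry this quadratic form has the matrix $\diag(1,3,\dots,2N-1,N)$. For $w=\Pi_Nw$ we have $\|\avg w\|\le\|w\|_N$ and $\frac13\|w\|^2\le\|w\|_N^2\le\|w\|^2$.

\begin{thm}\label{thm:structure}
Let $N\ge1$ and let $\nu(x,t)\ge0$ be bounded and measurable. Then $A_0$ is a symmetrizer of \eqref{eq:model}, and the characteristic speeds in every direction lie in $[-1,1]$. For each $f^{\ini}\in L^2$ there is exactly one solution, and $\|u(t)\|_N$ is nonincreasing.
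\end{thm}

\begin{proof}
The transport part of $A_0\cL_N$ is $\Pi_N\Omega\cdot\nabla$, whose coefficient matrices are symmetric. Hence, for $t>0$,
\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\|w\|_N^2+(A_0\cC w,w)+\frac{N}{2N+1}\Big(\Big(\frac{N+1}t+\nu\Big)w_N,w_N\Big)=(A_0\cL_Nw,w).
\end{equation}
This identity extends to $L^2$ solutions by mollification in $x$. It gives the monotonicity of the norm and uniqueness.

From an initial time $t_0>0$ the problem is a bounded perturbation of a symmetric system with constant coefficients, so it is well posed. Let $u^{t_0}$ start at time $t_0$ from $u^{\ini}=\Pi_{N-1}f^{\ini}$, and assume first that $\nabla u^{\ini}\in L^2$. Since $u^{\ini}_N=0$, the function $\cL_Nu^{\ini}$ is bounded in $L^2$, and \eqref{eq:energy} gives $\|u^{t_0}(t)-u^{\ini}\|_N\le C(t-t_0)$. The evolution is a contraction, so $u^{t_0}$ converges to a solution as $t_0\to0$. General data follow by density.

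Fix a unit vector $\mathbf n$ and use orthonormal harmonics with polar axis $\mathbf n$. The matrix $A_0^{-1/2}\Pi_N(\Omega\cdot\mathbf n)A_0^{-1/2}$ splits into tridiagonal blocks, one for each azimuthal order $j$. Their diagonals vanish. Their off-diagonal entries are $c_k\sqrt{(k^2-j^2)/(4k^2-1)}$ for $|j|<k\le N$, with $c_k>0$ independent of $j$. By entrywise comparison, the block $j=0$ has the largest spectral radius. This block is similar to the coefficient matrix of the closed slab system, which is nonnegative and has all row sums equal to $1$. So its spectral radius is $1$.
\end{proof}

\begin{rem}
At fixed $x$ and $t>0$ the source matrix is diagonal and nonpositive, and $A_0$ is diagonal. The structural stability condition of Yong \cite{Yong} therefore holds for the frozen system, by the argument of \cite{II}.
\end{rem}

\subsection{Uniform accuracy}

We compare $u$ with the exact moments $\Pi_Nf$. The main result concerns homogeneous media.

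\begin{thm}\label{thm:const}
Let $N\ge6$ and let $\sigma_s,\sigma_a\ge0$ be arbitrary constants.
\begin{enumerate}
\item[(i)] For all isotropic data $f^{\ini}=\rho^{\ini}(x)\in L^2(X)$ and all $t\ge0$,
\begin{equation}\label{eq:main}
\|\Pi_Nf(t)-u(t)\|_N\le\frac{\ln N}{N^3}\,e^{-\sigma_at}\,\|\rho^{\ini}\| .
\end{equation}
If $\sigma_s=0$, the error is zero.
\item[(ii)] Let $X=\R^d$, let $\rho^{\ini}$ be the Dirac mass at the origin, and define both solutions by the Fourier transform in $x$. Then $\Pi_Nf(t)-u(t)$ belongs to $L^2$ and, with an absolute constant $C$,
\begin{equation}\label{eq:dirac}
\sup_{t\ge0}\|\Pi_Nf(t)-u(t)\|_N\le C\sigma_s^{d/2}N^{d/2-3}\ln N .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app:const}.
\end{proof}

For variable coefficients, assume that there are $\ell>0$, $\alpha\ge0$ and $\kappa\ge1$ such that
\begin{equation}\label{eq:contrast}
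1\le\ell\sigma_t\le\kappa,\qquad \alpha\le\sigma_a\le\kappa\alpha,\qquad 0\le\ell\nu\le\kappa .
\end{equation}
Thus $\ell$ is the mean free path up to the contrast $\kappa$. The choice $\nu=\sigma_s/N$ satisfies the last condition. We call $\ell\sigma_t$ and $\sigma_a/\alpha$ the profiles of the medium, and omit the second one if $\alpha=0$. Their oscillation is measured by
\begin{equation}\label{eq:omega}
\omega(\delta)=\max_{b}\ \sup_{y\in\R^3,\ |z|\le\delta}\ \int_{\R^3}|b(y+\ell x+\ell z)-b(y+\ell x)|^2\,\frac{e^{-|x|}}{4\pi|x|^2}\,dx ,
\end{equation}
where $b$ runs over the profiles. The norm $\|g\|_*=\|(1-\Delta_\Omega)g\|$ contains angular derivatives only.

\begin{thm}\label{thm:var}
Assume \eqref{eq:contrast}, with $\nu(x,t)$ measurable. There is a constant $C$, depending only on $\kappa$, such that for all $N\ge6$ and $0<\delta\le1$,
\begin{equation}\label{eq:var}
\sup_{t\ge0}\|\Pi_Nf(t)-u(t)\|\le C\Big(\sqrt{\omega(\delta)}+\frac{\delta^{-1}+\sqrt{\ln N}}{\sqrt N}\Big)\|f^{\ini}\|_* .
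\end{equation}
If the profiles are Lipschitz with $\ell|\nabla b|\le\kappa$, the bracket can be replaced by $\sqrt{\ln N/N}$.
\end{thm}

\begin{proof}
See Appendix \ref{app:var}.
\end{proof}

\begin{cor}\label{cor:var}
Let $X=\T^d$.
\begin{enumerate}
\item[(i)] For any bounded measurable $\sigma_s,\sigma_a\ge0$, with voids allowed, and any $T<\infty$,
\[
\lim_{N\to\infty}\ \sup_{\|f^{\ini}\|_*\le1}\ \sup_{0\le t\le T}\|\Pi_Nf(t)-u(t)\|=0 .
\]
\item[(ii)] Assume \eqref{eq:contrast} with $\ell\le1$. Let the profiles be Lipschitz on each piece of a finite partition of $\T^d$ into Lipschitz domains. Then, for $N\ge6$,
\[
\sup_{t\ge0}\|\Pi_Nf(t)-u(t)\|\le CN^{-1/6}\sqrt{\ln N}\,\|f^{\ini}\|_* ,
\]
where $C$ depends on the profiles but not on $\ell$ or $\alpha$.
\end{enumerate}
\end{cor}

\begin{proof}
(i) Replacing $\sigma_a$ by $\sigma_a+1$ multiplies $f$ and $u$ by $e^{-t}$ and gives \eqref{eq:contrast} with $\ell=\alpha=1$. The kernel in \eqref{eq:omega} lies in $L^{4/3}$ and decays exponentially. By H\"older's inequality and the continuity of translations in $L^8(\T^d)$, $\omega(\delta)\to0$ as $\delta\to0$. Take $\delta=N^{-1/3}$.

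(ii) In the variable $x$ of \eqref{eq:omega}, the $\delta$-neighborhood of the interfaces meets any ball of radius $r\ge\delta$ in a set of volume at most $C\delta r^2(1+r)$, uniformly in $\ell\le1$. Outside this neighborhood the difference in \eqref{eq:omega} is $O(\delta)$. Summing over the ball $|x|\le\delta$ and the dyadic shells around it gives $\omega(\delta)\le C\delta\ln(2/\delta)$. Again take $\delta=N^{-1/3}$.
\end{proof}

\begin{rem}
Theorem \ref{thm:var} leaves room for learning. If $\nu$ is the output of a neural network with values in $[0,\kappa/\ell]$, then every solution of the resulting model obeys \eqref{eq:var}, whatever the weights and inputs of the network.
\end{rem}

\subsection{Closures with regular coefficients}

Take slab geometry on $\T^1$, with constant $\sigma_s\ge0$ and $\sigma_a=0$. Consider any model
\begin{equation}\label{eq:general}
\partial_tU+A(U,t)\partial_xU=S(U,t),\qquad U|_{t=0}=E(\rho^{\ini}),
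\end{equation}
where $U\in\R^n$ and the component $U_0$ is the density. The smooth curve $E$ describes the isotropic states, so that $E_0(\rho)=\rho$. Put $\bar U=E(1)$. We call the model \emph{regular} if $S(\bar U,t)=0$ and if $A$, $S$ and a positive definite symmetrizer of $A$ are smooth near $(\bar U,0)$. The $P_N$, filtered $P_N$, $M_N$ and discrete ordinates models are regular. So are the closures of \cite{II} with smooth activation functions.

\begin{thm}\label{thm:nogo}
For every regular model and every $\eta\in(0,1)$ there are $k\in\mathbb N$, $\delta\in(0,1)$ and $t\in(0,\eta)$ with the following property. For $\rho^{\ini}=1+\delta\cos2\pi kx$, the solution of \eqref{eq:general} is smooth up to time $t$, and
\[
\|U_0(t)-\avg{f(t)}\|\ge(1-\eta)\,\|\rho^{\ini}-1\| .
\]
\end{thm}

For comparison, \eqref{eq:model} is linear and reproduces constants. By \eqref{eq:main}, its error on the same data is at most $N^{-3}\ln N\,\|\rho^{\ini}-1\|$. The obstruction in Theorem \ref{thm:nogo} is the recurrence effect known from Vlasov simulations \cite{CGF}.

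\begin{proof}
Let $\epsilon=1/(2\pi k)$, $y=x/\epsilon$, $\tau=t/\epsilon$ and $U=\bar U+\delta V(y,\tau)$. Then
\[
\partial_\tau V+A(\bar U+\delta V,\epsilon\tau)\partial_yV=\frac\epsilon\delta S(\bar U+\delta V,\epsilon\tau),\qquad
V|_{\tau=0}=\frac{E(1+\delta\cos y)-\bar U}{\delta}.
\]
The coefficients and the data extend smoothly to $\delta=\epsilon=0$. There the problem is linear, and $V_0=\re(c(\tau)e^{iy})$ with $c(\tau)=\sum_jc_je^{-i\lambda_j\tau}$ and $c(0)=1$. The $\lambda_j$ are the eigenvalues of $A(\bar U)$, which are real. By Dirichlet's approximation theorem there is $\tau_*\ge3/\eta$ with $|c(\tau_*)-1|\le\eta/3$.

A smooth solution of a symmetrizable hyperbolic system on a compact time interval persists under small smooth changes of the coefficients and the data, and depends on them continuously in $L^2$ \cite{Kato}. We apply this on $[0,\tau_*]$. On the kinetic side, the rescaled collision operator has norm at most $\epsilon\sigma_s$. So $(\avg f-1)/\delta$ tends in $L^2$ to the free streaming density $\cos y\,\sin\tau/\tau$. Since $|c(\tau_*)-\sin\tau_*/\tau_*|\ge1-2\eta/3$, the claim holds at $t=\epsilon\tau_*$ for small $\delta$ and large $k$.
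\end{proof}

\section{Benchmark problems}\label{sec:bench}

We now state what the theorems give for the types of test used in \cite{II,GH}. These are proved bounds and involve no computation.

\begin{exam}[constant coefficients]
The tests with Fourier series and Gaussian data in \cite{II} use $N=6$, that is, seven moments. For this $N$ the factor in \eqref{eq:main} is $\ln6/216<0.0083$. The bound is the same for any number of Fourier modes, any width of the Gaussian and any final time. It also holds in three dimensions, where $N=6$ means $49$ moments.
\end{exam}

\begin{exam}[line source problem]
This is Theorem \ref{thm:const}(ii) with $d=2$. The exact density is bounded below by its unscattered part, which equals $e^{-\sigma_tt}/(2\pi t\sqrt{t^2-|x|^2})$ for $|x|<t$. It is therefore not square integrable. The closure reproduces this singular front, in the sense that the error lies in $L^2(\R^2)$. Its norm is $O(\sigma_sN^{-2}\ln N)$ for all times. The rates for the plane and point sources are $N^{-5/2}\ln N$ and $N^{-3/2}\ln N$.
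\end{exam}

\begin{exam}[two-material problem]
Let $\sigma_a=0$, and let $\sigma_s$ equal $1/\ell$ on one subinterval of $\T^1$ and $10/\ell$ on the rest. The test in \cite{II} has $\ell=1$. Corollary \ref{cor:var}(ii) gives convergence in operator norm on isotropic $L^2$ data, uniformly in $t\ge0$ and $0<\ell\le1$.
\end{exam}

\begin{exam}[diffusion limit]
The diffusive scaling with Knudsen number $\varepsilon$ is \eqref{eq:rte} with coefficients $\sigma_s/\varepsilon$ and $\varepsilon\sigma_a$, observed at time $t/\varepsilon$. For constant coefficients and isotropic data, \eqref{eq:main} thus holds for every $\varepsilon$. If $\sigma_s>0$, the bound \eqref{eq:mode} below for each Fourier mode tends to zero with $\varepsilon$. By dominated convergence, for fixed $N\ge6$ and fixed $\rho^{\ini}\in L^2$, the error tends to zero uniformly in time. So the closure has the same diffusion limit as the RTE.
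\end{exam}

\section{Concluding remarks}\label{sec:conclusion}

A change in the last moment equation turns the $P_N$ system into a hyperbolic model with physical speeds that converges in operator norm. In homogeneous media with isotropic data, $N=6$ already guarantees an error below one percent. The coefficient that is singular at $t=0$ is essential, since no regular model has a comparable bound. For ML closures this suggests keeping the time variable and a source term in the ansatz.

Several questions remain. The closure measures time from the initial instant, and we prove nothing for sources that act later or for inflow boundaries. We do not claim that the density stays positive. The rates for variable coefficients are far slower than \eqref{eq:main}, and we have not shown that any of the rates is optimal. Finally, Theorem \ref{thm:nogo} does not cover time independent closures that are singular at equilibrium, such as the exact free streaming closure of \cite{I}.

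\begin{appendices}

\section{Proof of Theorem \ref{thm:const}}\label{app:const}

For $z\notin[-1,1]$ let
\[
Q_k(z)=\frac12\int_{-1}^1\frac{P_k(v)}{z-v}\,dv,\qquad Y_k(z)=(1-z^2)Q_k'(z).
\]
We use the following classical facts about Legendre functions \cite[Chapter 14]{DLMF}. One has $Y_0=1$, $Y_k'=-k(k+1)Q_k$ and $(1-z^2)(P_kQ_k'-P_k'Q_k)=1$, and $Q_k-P_kQ_0$ is a polynomial. For $k\ge1$,
\begin{equation}\label{eq:rec}
Y_k=k(Q_{k-1}-zQ_k)=\frac{k(k+1)}{2k+1}(Q_{k-1}-Q_{k+1}),\qquad Y_{k-1}=k(zQ_{k-1}-Q_k).
\end{equation}
If $z=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|<1$, Euler's integral for the hypergeometric form of $Q_k$ reads
\begin{equation}\label{eq:euler}
Q_k(z)=\zeta^{k+1}\int_0^1\frac{s^k\,ds}{\sqrt{(1-s)(1-\zeta^2s)}} .
\end{equation}
The spherical Bessel function $j_N$ satisfies $\avg{e^{-ivt}P_N(v)}=(-i)^Nj_N(t)$ and, by \cite[\S13.22]{Watson},
\begin{equation}\label{eq:watson}
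\int_0^\infty t\,j_N(t)^2e^{-2at}\,dt=\frac12Q_N(1+2a^2),\qquad a>0 .
\end{equation}

\begin{lem}\label{lem:D}
For $N\ge1$, the function $D=Q_0-Q_N/Y_N$ is analytic outside $[-1,1]$, and $|D(z)|\le\arsinh(1/\im z)$ for $\im z>0$.
\end{lem}

\begin{proof}
By \eqref{eq:rec}, $Y_N(z)=\frac12\int(1-v^2)P_N'(v)(z-v)^{-1}dv$. The polynomial $P_N'$ is orthogonal to those of lower degree for the weight $1-v^2$. Hence
\[
P_N'(z)Y_N(z)=\frac12\int_{-1}^1\frac{(1-v^2)P_N'(v)^2}{z-v}\,dv\ne0,\qquad z\notin[-1,1].
\]
So $D$ is analytic there. It vanishes at infinity. It grows at most logarithmically at $\pm1$, where $|Y_N|\to1$.

Now consider the boundary values at $x+i0$ with $-1<x<1$, where $|\zeta|=1$. The integrand in \eqref{eq:euler} has its argument in $[-\pi/4,\pi/4]$. Thus $|Q_k|^2$ is the integral of $(ss')^k$ against a nonnegative function on $[0,1]^2$, and it is nonincreasing in $k$. By \eqref{eq:rec},
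\[
|Y_k|^2-|Y_{k-1}|^2=k^2(1-x^2)\big(|Q_{k-1}|^2-|Q_k|^2\big)\ge0,
\]
so $|Y_N|\ge|Y_0|=1$. From $\im Q_k=-\frac\pi2P_k$ and the Wronskian we get $\im(Q_N\overline{Y_N})=-\frac\pi2$. Therefore $\im D=-\frac\pi2(1-|Y_N|^{-2})$. Since $D(\bar z)=\overline{D(z)}$, Cauchy's formula gives
\[
D(z)=\frac12\int_{-1}^1\frac{1-|Y_N(x+i0)|^{-2}}{z-x}\,dx .
\]
The numerator lies in $[0,1]$, and $\frac12\int_{-1}^1|z-x|^{-1}dx\le\arsinh(1/\im z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
\emph{Step 1: one Fourier mode.} Absorption multiplies both solutions by $e^{-\sigma_at}$, so let $\sigma_a=0$. Consider the datum $e^{i\xi\cdot x}$. For $\xi=0$ there is no error. For $\xi\ne0$, both solutions depend on $\Omega$ only through $v=\Omega\cdot\xi/|\xi|$. Take $|\xi|t$ as the time variable and put $a=\sigma_s/|\xi|$. The kinetic amplitude solves
\[
\partial_tF+(a+iv)F=a\avg F,\qquad F|_{t=0}=1 .
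\]
Its moments $m_k$ satisfy the first $N$ equations of the model. By \eqref{eq:hier}, they leave in \eqref{eq:last} the residual
\[
r=i\,\frac{N+1}{2N+1}(m_{N-1}-m_{N+1})+\Big(\frac{N+1}{t}+\frac aN\Big)m_N .
\]
Let $e_k$ be the error in $m_k$, and $|e|_N^2=\sum_{k<N}(2k+1)|e_k|^2+N|e_N|^2$. By \eqref{eq:energy},
\[
\frac12\frac d{dt}|e|_N^2\le N|r||e_N|-\frac{N(N+1)}{t}|e_N|^2\le\frac t4|r|^2 .
\]
Since $e(0)=0$,
\begin{equation}\label{eq:res}
\sup_{t\ge0}|e|_N^2\le\frac12\int_0^\infty|tr|^2\,\frac{dt}t .
\end{equation}

\emph{Step 2: the residual.} A tilde denotes the Laplace transform in $t$, with variable $\lambda$ and $\re\lambda>0$. Put $z=i(\lambda+a)$, so that $\im z>a$. From $\tilde F=i(1+a\tilde m_0)/(z-v)$ we obtain
\[
\tilde m_k=iGQ_k,\qquad G=\frac1{1-iaQ_0},\qquad G'=\frac{iaG^2}{1-z^2}.
\]
Multiplication by $t$ becomes $-i\,d/dz$. By \eqref{eq:rec},
\[
\widetilde{tr}=\frac iN(GY_N)'+i(N+1)GQ_N+\frac aN(GQ_N)' .
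\]
Since $Y_N'=-N(N+1)Q_N$, the first two terms add up to $\frac iNG'Y_N=-\frac aNG^2Q_N'$. The third term comes from the scattering correction and cancels this to first order in $a$. Indeed, $G-G^2=-iaQ_0G^2$, and so
\begin{equation}\label{eq:key}
\widetilde{tr}=\frac aN\big((G-G^2)Q_N'+G'Q_N\big)=-\frac{ia^2}{N}\,G^2D\,Q_N' .
\end{equation}
If $a=0$, then $r=0$ and the closure is exact. From now on $a>0$.

\emph{Step 3: the error of one mode.} Put $q=(\sqrt{1+a^2}-a)^2\in(0,1)$ and $y=1-q$. Then
\[
a=\frac{y}{2\sqrt q},\qquad 1+2a^2=\frac{q+q^{-1}}2,\qquad \arsinh\frac1a=2\artanh\sqrt q .
\]
For $\im z>a$ we have $\re(iQ_0(z))\le\arctan(1/\im z)\le\arctan(1/a)$. By the Cauchy--Schwarz inequality,
\[
\frac1{|G|}\ge1-a\arctan\frac1a=\int_0^1\frac{v^2\,dv}{a^2+v^2}\ge\Big(\int_0^1\frac{v\,dv}{\sqrt{a^2+v^2}}\Big)^2=q .
\]
By Lemma \ref{lem:D},
\[
a|D|\le y\sum_{k\ge0}\frac{q^k}{2k+1}\le y\Big(1+\frac12\ln\frac1y\Big)=:\phi(y).
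\]
The function $Q_N'(z)$ is the transform of $(-i)^Nte^{-at}j_N(t)$. Plancherel's theorem and $t^{-1}=2\int_0^\infty e^{-2st}ds$ give
\[
\int_0^\infty|w|^2\,\frac{dt}t=\frac1\pi\iint_{\re\lambda>0}|\tilde w|^2\,d(\re\lambda)\,d(\im\lambda).
\]
We apply this to $tr$ and to $te^{-at}j_N$. Then \eqref{eq:res}, \eqref{eq:key} and \eqref{eq:watson} yield
\[
\sup_{t\ge0}|e|_N^2\le\frac{a^2\phi(y)^2}{4N^2q^4}\,Q_N(1+2a^2).
\]
In \eqref{eq:euler} with $\zeta=q$, use $1-q^2s\ge y$ and $s^N\le e^{-N(1-s)}$. This gives $Q_N(1+2a^2)\le q^{N+1}\sqrt{\pi/(Ny)}$. Since $\pi^{1/4}/4<1/3$, we conclude that
\begin{equation}\label{eq:mode}
\sup_{t\ge0}|e|_N\le\frac13N^{-5/4}\,y^{3/4}(1-y)^{(N-4)/2}\,\phi(y).
\end{equation}
The right side tends to zero as $a\to\infty$, because then $y\to1$.

\emph{Step 4: proof of (i).} The inequality $\ln s\le s-1$ at $s=\mathrm e/(Ny)$ gives $\phi(y)\le\frac12y\ln N+\mathrm e/(2N)$. Let $n=(N-4)/2\ge1$ and $0<p<2$. Then $(1+p/n)^n\ge1+p$, and $N/(n+p)$ decreases with $N$. Hence
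\[
\max_{0\le y\le1}(Ny)^p(1-y)^n=\Big(\frac{Np}{n+p}\Big)^p\Big(1+\frac pn\Big)^{-n}\le\frac1{1+p}\Big(\frac{6p}{1+p}\Big)^p .
\]
The last expression is less than $3.8$ for $p=7/4$, and less than $1.17$ for $p=3/4$. So the right side of \eqref{eq:mode} is at most
\[
\frac{1.9\ln N+1.6}{3N^3}\le\frac{\ln N}{N^3},\qquad N\ge6 .
\]
This does not depend on $\xi$, and Plancherel's theorem in $x$ gives \eqref{eq:main}.

\emph{Step 5: proof of (ii).} The Fourier transform of the datum is $1$, so we integrate the square of \eqref{eq:mode} over $\xi\in\R^d$. We have $|\xi|=2\sigma_s\sqrt{1-y}/y$, whose derivative in $y$ has modulus at most $2\sigma_sy^{-2}(1-y)^{-1/2}$. The squared error is therefore at most
\[
C\sigma_s^dN^{-5/2}\int_0^1y^{5/2-d}(1-y)^{N-9/2}\Big(1+\ln\frac1y\Big)^2dy\le C\sigma_s^dN^{d-6}(\ln N)^2 .
\]
Here we used $(1-y)^{N-9/2}\le e^{-Ny/4}$ and $5/2-d>-1$.
\end{proof}

\section{Proof of Theorem \ref{thm:var}}\label{app:var}

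We build one function $g$ that nearly solves the RTE and whose moments nearly solve the closure model. The construction uses the splitting into unscattered and scattered radiation \cite{HM,GDH}, velocity averaging \cite{GLPS}, a vector field that commutes with free transport (compare \cite{Smu}), and a hypocoercivity functional of the kind used in \cite{DMS,CH}.

Rescale $x$ and $t$ so that $\ell=1$. No constant below depends on the size of the torus. Normalize $\|f^{\ini}\|_*=1$. The sign $\lesssim$ hides constants that depend only on $\kappa$, and time integrals run over $(0,\infty)$. Note that $\alpha\le\kappa$.

\medskip
\emph{Step 1: stability and consistency.} Put
\[
|w|_+^2=\|w-\avg w\|^2+\alpha\|\avg w\|^2,\qquad |F|_-^2=\|F-\avg F\|^2+\alpha^{-1}\|\avg F\|^2 .
\]
If $\alpha=0$, we use $|F|_-$ only when $\avg F=0$, and drop its last term. Suppose that $\cL_Nw=F^{(1)}+F^{(2)}+F^{(3)}$, where $F^{(3)}$ is of pure degree $N$. Since $(A_0\cC w,w)\ge\frac13|w|_+^2$, identity \eqref{eq:energy} and Young's inequality give
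\begin{equation}\label{eq:stab}
\sup_t\|w\|^2+\int|w|_+^2dt\lesssim\|w(0)\|^2+\Big(\int\|F^{(1)}\|dt\Big)^2+\int|F^{(2)}|_-^2dt+\frac1N\int t\|F^{(3)}\|^2dt .
\end{equation}
The same estimate holds for $\cL w=F^{(1)}+F^{(2)}$.

Define the tangent field $Zg=\nabla_\Omega g+t(I-\Omega\otimes\Omega)\nabla g$. Equivalently,
\begin{equation}\label{eq:Z}
(Zg)(y+t\Omega,\Omega,t)=\nabla_\Omega\big[g(y+t\Omega,\Omega,t)\big].
\end{equation}
From $\Delta_\Omega\Omega=-2\Omega$ and the product rule,
\[
\dv_\Omega Zg=\Delta_\Omega g+t\big(\tfrac12[\Delta_\Omega,\Omega\cdot\nabla]-\Omega\cdot\nabla\big)g .
\]
Since $\Delta_\Omega\pi_k=-k(k+1)\pi_k$, and $\Omega\cdot\nabla$ changes the degree by one,
\[
\pi_N\dv_\Omega Zg=-N(N+1)g_N-(N+1)t\,\pi_N(\Omega\cdot\nabla g_{N-1})+Nt\,\pi_N(\Omega\cdot\nabla g_{N+1}).
\]
Comparing with \eqref{eq:model}, we find for every $g$, in the sense of distributions,
\begin{equation}\label{eq:cons}
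\cL_N\Pi_Ng=\Pi_N\cL g+\mathcal Rg,\qquad \mathcal Rg=-\frac1{Nt}\pi_N\dv_\Omega Zg+\nu g_N .
\end{equation}
The term $\mathcal Rg$ has degree $N$ and depends only on $g_{N-1}$, $g_N$ and $g_{N+1}$.

\medskip
\emph{Step 2: smoothing the medium.} Let $\sigma_t',\sigma_a',\sigma_s'$ be the convolutions of the coefficients with a standard mollifier supported in $|z|\le\delta$. Let $\cC'$ and $\cL'$ be the corresponding operators. The bounds \eqref{eq:contrast} persist. Moreover, $|\nabla\sigma_t'|\lesssim L$ and $|\nabla\sigma_a'|\lesssim\alpha L$ with $L=1/\delta$. For a weight $\theta(x)\ge0$ put
\[
K(\theta)=\sup_y\Big\langle\int_0^\infty\theta(y+s\Omega)e^{-s}\,ds\Big\rangle .
\]
By polar coordinates and Jensen's inequality,
\begin{equation}\label{eq:K}
K(|\sigma_t-\sigma_t'|^2)\le\omega(\delta),\qquad K(|\sigma_a-\sigma_a'|^2)\le\alpha^2\omega(\delta).
\end{equation}
In the Lipschitz case of the theorem we do not mollify. Then $L=1$, and $\omega(\delta)$ is replaced by $0$ in all that follows.

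\medskip
\emph{Step 3: unscattered radiation.} Let $\psi$ solve $(\partial_t+\Omega\cdot\nabla+\sigma_t')\psi=0$ with data $\psi^{\ini}=\Pi_{N-1}f^{\ini}$. Then $\|\psi^{\ini}\|_*\le1$ and $\|\psi(t)\|\le e^{-t}$. For a unit vector $\mathbf n$ and $\chi\in L^2(\mathbb S^2)$, Plancherel's theorem in the variable $\mathbf n\cdot\Omega$ gives
\begin{equation}\label{eq:av}
\int_\R|\avg{e^{-i\tau\mathbf n\cdot\Omega}\chi}|^2\,d\tau\le\pi\avg{|\chi|^2}.
\end{equation}
The function $e^{t/2}\psi$ solves the free transport equation with the source $(\frac12-\sigma_t')e^{t/2}\psi$, which is bounded in $L^1_tL^2$. By \eqref{eq:av} for each Fourier mode and Duhamel's formula,
\begin{equation}\label{eq:half}
\int e^t\,\big\||\nabla|^{1/2}\avg\psi\big\|^2dt\lesssim1 .
\end{equation}

We claim that
\begin{equation}\label{eq:Rpsi}
\int t\|\mathcal R\psi\|^2dt\lesssim L^2+\ln N .
\end{equation}
The term $\nu\psi_N$ contributes $O(1)$. Let $B=(N(N+1))^{-1/2}\pi_N\dv_\Omega$. It remains to bound $\int\|BZ\psi\|^2dt/t$. For a tangent field $\chi$ on the sphere, $\avg{|B\chi|^2}=\sum_j|\avg{\chi\cdot\Psi_j}|^2$, where the $\Psi_j$ are the normalized gradients of a real orthonormal basis of harmonics of degree $N$. The $\Psi_j$ are orthonormal, so $\|B\|\le1$. By rotation invariance, $\sum_j|\Psi_j|^2=2N+1$ at every point.

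We have $\psi(y+t\Omega,\Omega,t)=e^{-\vartheta}\psi^{\ini}(y,\Omega)$ with $\vartheta=\int_0^t\sigma_t'(y+s\Omega)\,ds$. Here $t\le\vartheta\le\kappa t$ and $|\nabla_\Omega\vartheta|\lesssim Lt^2$. Let $W(x,\Omega,t)=(\nabla_\Omega\psi^{\ini})(x-t\Omega,\Omega)$. By \eqref{eq:Z},
\[
\|Z\psi\|\lesssim(1+Lt^2)e^{-t}\quad(t\ge0),\qquad \|Z\psi-W\|\lesssim Lt\quad(t\le1).
\]
So it suffices to show that $\int\|BW\|^2dt/t\lesssim\ln N$.

Let $\chi$ be the Fourier transform of $\nabla_\Omega\psi^{\ini}$ at $\xi$. Then $B\chi=0$, because $\psi^{\ini}_N=0$. In particular $\xi=0$ contributes nothing. For $\xi=|\xi|\mathbf n\ne0$, put $\tau=|\xi|t$ and $\beta(\tau)=\avg{|B(e^{-i\tau\mathbf n\cdot\Omega}\chi)|^2}$. Then
\[
\beta(\tau)\le\min(\tau^2,1)\avg{|\chi|^2},\qquad \int\beta\,d\tau\le\pi(2N+1)\avg{|\chi|^2},
\]
where the second bound is \eqref{eq:av} for the functions $\chi\cdot\Psi_j$. Splitting the integral at $\tau=1$ and $\tau=N$ gives $\int\beta\,d\tau/\tau\lesssim\avg{|\chi|^2}\ln N$. Since $d\tau/\tau=dt/t$, Plancherel's theorem in $x$ proves \eqref{eq:Rpsi}.

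\medskip
\emph{Step 4: scattered radiation.} Let $\Lambda$ be the Fourier cutoff to $|\xi|\le N$, and put $\Gamma=\sigma_s'\Lambda\avg\psi$. Then $\|\Gamma(t)\|\lesssim e^{-t}$, and \eqref{eq:half} gives
\begin{equation}\label{eq:cut}
\int\|(1-\Lambda)\avg\psi\|\,dt\lesssim N^{-1/2},\qquad \int\|\nabla\Gamma\|\,dt\lesssim L+N^{1/2}.
\end{equation}
Let $h$ solve $\cL'h=\Gamma$ with zero data. Its spatial derivatives solve
\[
\cL'\partial_jh=\partial_j\Gamma-\big[(\partial_j\sigma_t')(h-\avg h)+(\partial_j\sigma_a')\avg h\big],
\]
and the norm $|\cdot|_-$ of the bracket is $\lesssim L|h|_+$. Two applications of \eqref{eq:stab} for $\cL'$ give
\begin{equation}\label{eq:h}
\sup_t\|h\|^2+\int|h|_+^2dt\lesssim1,\qquad \int|\nabla h|_+^2dt\lesssim L^2+N .
\end{equation}
Let $\Phi=\sum_k\varphi_k\pi_k$, where $\varphi_0=\varphi_1=1$, $\varphi_k=0$ for $k\ge N-1$, and $\varphi_k$ is affine for $1\le k\le N-1$. Then
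\[
[\Omega\cdot\nabla,\Phi]h=\sum_{\pm}\sum_{k\ge1}(\varphi_k-\varphi_{k\pm1})\,\pi_{k\pm1}(\Omega\cdot\nabla h_k).
\]
Because $\varphi_0=\varphi_1$, this has zero angular mean and does not involve $h_0$. For each sign the terms are orthogonal. Hence
\begin{equation}\label{eq:comm}
\int\big|[\Omega\cdot\nabla,\Phi]h\big|_-^2dt\lesssim\frac1{N^2}\int|\nabla h|_+^2dt\lesssim\frac{L^2+N}{N^2}.
\end{equation}
Define $g=\psi+\Phi h$. The filter $\Phi$ commutes with $\cC'$ and leaves $\Gamma$ unchanged. Therefore
\begin{equation}\label{eq:g}
\cL g=-\sigma_s'(1-\Lambda)\avg\psi+[\Omega\cdot\nabla,\Phi]h+(\cC-\cC')g,\qquad \mathcal Rg=\mathcal R\psi .
\end{equation}

\medskip
\emph{Step 5: the cost of smoothing the medium.} We show that
\begin{equation}\label{eq:medium}
\int|(\cC-\cC')g|_-^2dt\lesssim\omega(\delta).
\end{equation}
Suppose that $(\partial_t+\Omega\cdot\nabla+\sigma_t')w=F$, with bounds $|w|_{t=0}|\le\bar w(x)$ and $|F|\le\bar F(x,t)$ that do not depend on $\Omega$. Integration along rays and the Cauchy--Schwarz inequality give
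\[
|w(x,\Omega,t)|^2\le2e^{-t}\bar w(x-t\Omega)^2+2\int_0^te^{-s}\bar F(x-s\Omega,t-s)^2ds .
\]
After a change of variables, it follows that
\begin{equation}\label{eq:ray}
\iint\theta\,\avg{|w|^2}\,dx\,dt\le2K(\theta)\Big(\|\bar w\|^2+\int\|\bar F\|^2dt\Big).
\end{equation}
We bound the last bracket for three choices of $w$. For $w=\psi$ it is $\lesssim1$, since $H^2(\mathbb S^2)\subset L^\infty(\mathbb S^2)$. For $w=h$ the source is $\sigma_s'n+\Gamma$ with $n=\avg h$. If $\alpha>0$, the bracket is then $\lesssim1/\alpha$ by \eqref{eq:h}.

The third choice is $w=h-\bar n$ with $\bar n=(1-\Delta)^{-1}n$. Its data vanish, and its source is
\begin{equation}\label{eq:third}
\sigma_t'(n-\bar n)-\Omega\cdot\nabla\bar n-\partial_t\bar n-\sigma_a'n+\Gamma .
\end{equation}
With $J=\avg{\Omega h}$, the first two moment equations for $h$ are
\[
\partial_tn+\dv J=\Gamma-\sigma_a'n,\qquad \partial_tJ+\tfrac13\nabla n=-\dv\avg{\Omega\otimes\Omega\,(h-n)}-\sigma_t'J .
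\]
We have $\|J\|+\|\sigma_a'n\|\lesssim|h|_+$, so the first equation gives $\|\partial_t\bar n\|_{H^1}\lesssim|h|_++\|\Gamma\|$. Put $M^2=(\nabla n,\nabla\bar n)=\|\nabla\bar n\|^2+\|\nabla^2\bar n\|^2$. The second equation then gives
\[
\frac d{dt}(J,\nabla\bar n)+\frac13M^2\lesssim|h|_+\big(M+|h|_++\|\Gamma\|\big).
\]
Since $|(J,\nabla\bar n)|\le\|h\|^2$, we obtain $\int M^2dt\lesssim1$ from \eqref{eq:h}. As $n-\bar n=-\Delta\bar n$, every term of \eqref{eq:third} has a bound independent of $\Omega$ whose norm in $L^2_{t,x}$ is $\lesssim1$. So the bracket in \eqref{eq:ray} is $\lesssim1$ for the third choice.

At each $(x,t)$ we have $\avg{|\Phi h-n|^2}\le\avg{|h-n|^2}\le\avg{|h-\bar n|^2}$. Hence
\[
|(\cC-\cC')g|_-^2\le2\int_X|\sigma_t-\sigma_t'|^2\avg{|\psi|^2+|h-\bar n|^2}\,dx+\frac2\alpha\int_X|\sigma_a-\sigma_a'|^2\avg{|\psi|^2+|h|^2}\,dx ,
\]
where the last term is absent if $\alpha=0$. Now \eqref{eq:medium} follows from \eqref{eq:ray} and \eqref{eq:K}.

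\medskip
\emph{Step 6: conclusion.} In the formula \eqref{eq:g} for $\cL g$, treat the first term as $F^{(1)}$ and the other two as $F^{(2)}$. Apply \eqref{eq:stab} for $\cL$ to $g-f$, whose initial norm is at most $N^{-2}$. Then use \eqref{eq:cons} and apply \eqref{eq:stab} for $\cL_N$ to $\Pi_Ng-u$, whose data vanish, with $F^{(3)}=\mathcal R\psi$. By \eqref{eq:Rpsi}, \eqref{eq:cut}, \eqref{eq:comm} and \eqref{eq:medium},
\[
\sup_t\|g-f\|^2+\sup_t\|\Pi_Ng-u\|^2\lesssim\omega(\delta)+\frac{L^2+\ln N}{N}.
\]
The triangle inequality gives both assertions of the theorem. \qed

\end{appendices}

\end{document}
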